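\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Ldim}{\mathrm{Ldim}}

\title{Conditionally Optimal Exponents for Approximating \\ VC Dimension and Littlestone's Dimension at Small Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a concept class as an $n \times n$ matrix, exhaustive search decides in time $n^{d+O(1)}$ whether its VC Dimension, or its Littlestone's Dimension, is at least $d$. We prove conditional lower bounds of $n^{(1-\eps)d}$, for every $\eps>0$, that hold even when a large approximation ratio is allowed. They apply to thresholds $d$ from $\mathrm{poly}(\log\log n)$ up to a small power of $\log n$ that depends on $\eps$.

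Suppose that, for some $a<1$, satisfiability of $N$-variable CNFs with $N^{1+a}$ clauses of unbounded width requires time $2^{(1-o(1))N}$. Then the bound holds for distinguishing VC Dimension at least $(\log n)^b$ from Littlestone's Dimension less than $d$, for any $0<b<1-a$. Under the weaker, analogous assumption for polynomial-size formulas, it holds for Littlestone's Dimension with a gap of $d$ versus $\Omega(d^2/\log\log n)$. Earlier hardness of approximation results determined the exponent at best up to a constant factor. To our knowledge, the recent subexponential algorithms for $k$-SAT refute neither assumption.
\end{abstract}

\section{Introduction}

The number of examples needed to PAC learn a concept class $\C \subseteq \{0,1\}^X$ is controlled by its VC Dimension~\cite{VC71,BEHW89}, and the number of mistakes needed to learn it online is its Littlestone's Dimension~\cite{Lit88}. How hard these quantities are to compute depends on how $\C$ is presented. If it is described by a circuit, the two problems are complete for $\Sigma_3^p$ and PSPACE respectively~\cite{Sch99,Sch00}.

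We consider classes written out as $n \times n$ matrices. Here exhaustive search tests in time $n^{d+O(1)}$ whether either dimension is at least $d$, and neither dimension exceeds $\log n$. Hardness of exact computation was shown by Papadimitriou and Yannakakis~\cite{PY96} and by Frances and Litman~\cite{FL98}. Manurangsi and Rubinstein~\cite{MR17} proved quasi-polynomial lower bounds for certain constant approximation ratios, under the randomized Exponential Time Hypothesis (ETH). Manurangsi~\cite{Man23} then gave a reduction from an unbalanced biclique problem. It rules out $o(\log n)$-approximation in polynomial time under Gap-ETH or the Strongish Planted Clique Hypothesis. Under the latter, it also rules out constant-factor approximation in time $n^{o(\log n)}$.

As noted in~\cite[Appendix A]{Man23}, there is an obvious way to tell dimension at least $D$ from dimension less than $d$: ignore $D$, and search for a witness of size $d$. The results above leave room for an algorithm that exploits the much larger witness and runs in time, say, $n^{d/100}$. The reduction of~\cite{Man23} cannot exclude time $n^{d/2+O(1)}$ under any hypothesis. It maps $K_{t,2^t}$-free graphs to classes of dimension less than $d=2t$, and $K_{t,2^t}$-freeness can be tested in time $n^{t+O(1)}$.

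\begin{question}\label{q:main}
When $D$ is much larger than $d$, can dimension at least $D$ be distinguished from dimension less than $d$ in time $n^{0.99d}$?
\end{question}

\subsection{Our Contributions}

We give a conditional negative answer for slowly growing $d$. The customary assumption for such a result would be the Strong Exponential Time Hypothesis (SETH)~\cite{IP01}. However, preprints from October 2026 solve $k$-SAT in time $2^{o(N)}$ for every fixed $k$ (see~\cite{MIT26,Ring26}), which contradicts SETH, ETH and Gap-ETH. We therefore start from richer satisfiability problems. For $a\in(0,1)$, \emph{CNF-SETH$(a)$} says that exhaustive search is essentially optimal for CNFs with $N^{1+a}$ clauses of unbounded width. \emph{Formula-SETH}~\cite{AHVW16} is the weaker statement for polynomial-size formulas. Both are stated formally in Section~\ref{sec:prelim}, and we know of no refutation of either.

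Call a threshold function $d=d(n)$ \emph{smooth} if it is integer valued, is computable in time $\mathrm{poly}(n)$, and satisfies $d(2n)\le d(n)+1$ for all large $n$. Examples are $\lceil K\log\log n\rceil$ and $\lfloor(\log n)^\gamma\rfloor$ for $\gamma<1$. Our first result covers both dimensions at once, because $\VC(\C)\le\Ldim(\C)$.

\begin{theorem}\label{thm:vc}
Assume CNF-SETH$(a)$ for some $a\in(0,1)$. For all $b\in(0,1-a)$ and $\eps\in(0,1)$, there are $K>0$ and $\gamma\in(0,b)$ such that the following holds. For every smooth $d$ with $K\log\log n\le d\le(\log n)^\gamma$, no $O(n^{(1-\eps)d})$-time algorithm distinguishes
\[
\VC(\C)\ge(\log n)^b \qquad\text{from}\qquad \Ldim(\C)<d .
\]
\end{theorem}

At $d=\lceil K\log\log n\rceil$ the gap is exponential in $d$. So, under the assumption, one cannot find $d$ shattered points in time $O(n^{(1-\eps)d})$ even when some $2^{\Omega(d)}$ points are shattered. If CNF-SETH$(a)$ holds for all $a>0$, then the approximation ratio can be any power of $\log n$ below the trivial ratio $\log n$. The proof in fact needs only a weaker assumption, in which clauses are replaced by arbitrary local constraints (Assumption~\ref{as:local}).

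For Littlestone's Dimension alone, Formula-SETH suffices, at the price of a smaller gap.

\begin{theorem}\label{thm:ldim}
Assume Formula-SETH. For every $\eps\in(0,1)$, there are $K,\gamma>0$ such that the following holds. For every smooth $d$ with $(\log\log n)^2\le d\le(\log n)^\gamma$, no $O(n^{(1-\eps)d})$-time algorithm distinguishes
\[
\Ldim(\C)\ge \frac{d^2}{K\log\log n} \qquad\text{from}\qquad \Ldim(\C)<d .
\]
\end{theorem}

In both theorems the ratio tends to infinity, so every constant ratio is covered. The hard instances have only $n^{o(1)}$ distinct concepts, and thus $n^{1+o(1)}$ entries once repetitions are removed.

The closest result with a sharp exponent that we know of is due to Bukh, Karthik and Narayanan~\cite{BKN21}, building on~\cite{KLM19}. They show, under randomized SETH, that approximating the largest intersection of $k$ out of $n$ given sets takes time $n^{(1-o(1))k}$. There the gap is in the size of the intersection, and the number $k$ of sets is the same in the YES and NO cases. We need a gap in the number of chosen objects, which is the very parameter that appears in the exponent.

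\subsubsection{Reduction from Sketched Families}

Both theorems come from one reduction. Its input is an exponentially large family of small concept classes, one for each candidate solution $Z$. Each concept depends on $Z$ only through a short linear sketch.

\begin{definition}[Sketched Family]\label{def:family}
Let $\F$ be a finite field. A \emph{sketched family} on $\F^{m\times\ell}$ with $D$ parts and $Q\ge1$ queries consists of:
\begin{itemize}
\item a finite domain $U$, partitioned into $U_1,\dots,U_D$, and a set $Y$ of \emph{seeds} with $|Y|\le|\F|$;
\item for each $y\in Y$, a linear map $\Lambda_y:\F^{m\times\ell}\to\F^Q$;
\item for each $y\in Y$ and $v\in\F^Q$, a concept $f_{y,v}:U\to\{0,1\}$ that equals $1$ on at most one point of each part $U_i$.
\end{itemize}
For $Z\in\F^{m\times\ell}$, we write $\C_Z:=\{f_{y,\Lambda_y(Z)} : y\in Y\}$.
\end{definition}

The reduction disperses $Z$ with an erasure code, in the manner of Rabin~\cite{Rab89}.

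\begin{definition}[Sharing Scheme]
A \emph{$k$-out-of-$D$ sharing scheme} consists of a set $\Sigma\subseteq\F$ and matrices $G_1,\dots,G_D\in\F^{u\times m}$, where $m=ku$, such that any $k$ of them stack to an invertible matrix. The $i$-th \emph{share} of $Z\in\F^{m\times\ell}$ is $G_iZ$. A share is \emph{legal} if all of its entries lie in $\Sigma$.
\end{definition}

\begin{theorem}\label{thm:red}
Given a sketched family and a sharing scheme as above, there is a class $\C$ on a domain $X$, with $|X|=|U|\cdot|\Sigma|^{u\ell}$ and $|\C|\le|\F|^{3m^2Q}$, that has the following properties.
\begin{itemize}
\item (Completeness) If all $D$ shares of $Z$ are legal, then $\VC(\C)\ge\VC(\C_Z)$ and $\Ldim(\C)\ge\Ldim(\C_Z)$.
\item (Soundness) If $d_0\ge0$ and $\Ldim(\C_Z)\le d_0$ for every $Z$ with at least $k$ legal shares, then $\Ldim(\C)\le k+d_0+\log\ell+1$.
\end{itemize}
Each entry of the matrix of $\C$ takes $\mathrm{poly}(m,\ell,Q)$ field operations and one evaluation of some $f_{y,v}$ to compute.
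\end{theorem}

In our applications $Z$ encodes $N$ bits, a legal share has about $N/k$ bits, and $d_0$ is a small fraction of $k$. Hence $n\approx2^{N/k}$ and $d\approx k$, which gives $n^d\approx2^N$. It is essential that $k$ appears in the soundness bound with coefficient one.

\subsection*{Organization}
Section~\ref{sec:prelim} contains definitions and the hypotheses. Theorem~\ref{thm:red} is proved in Section~\ref{sec:red}. Sections~\ref{sec:cnf} and~\ref{sec:formula} construct the sketched families behind Theorems~\ref{thm:vc} and~\ref{thm:ldim}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two, and $[t]=\{1,\dots,t\}$. Bounds on a threshold function $d(n)$ need only hold for large $n$.

\subsection{VC Dimension and Littlestone's Dimension}

A set of points is \emph{shattered} by $\C$ if the concepts of $\C$ induce all labelings of it, and $\VC(\C)$ is the largest size of such a set. An online learner receives points one at a time, predicts the label of each, and then sees the label given by an unknown target in $\C$. We use Littlestone's characterization~\cite{Lit88} of $\Ldim(\C)$ as the least worst-case number of mistakes of a deterministic learner. The learner need not be efficient. We have $\VC(\C)\le\Ldim(\C)\le\log|\C|$. Deleting points or concepts increases neither dimension, and repeating them changes neither. In particular, any class with $|X|,|\C|\le n$ can be padded to an $n\times n$ matrix.

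\subsection{Gap Problems}

An algorithm that distinguishes two cases may answer arbitrarily on other inputs. By adding a clock, we assume that it obeys its time bound on all inputs. Our reductions are deterministic. They produce $2^{o(N)}$ instances from an $N$-variable input, and accept if the algorithm accepts any of them. The theorems therefore hold for deterministic algorithms under the deterministic hypotheses. After reducing the error by repetition, they hold for bounded-error algorithms under the randomized hypotheses.

\subsection{Satisfiability Hypotheses}

\begin{assumption}[CNF-SETH$(a)$]
For every $\delta>0$, no $O(2^{(1-\delta)N})$-time algorithm decides satisfiability of $N$-variable CNFs with at most $N^{1+a}$ clauses.
\end{assumption}

\begin{assumption}[Formula-SETH]
For every $\delta>0$, there is $c$ such that no $O(2^{(1-\delta)N})$-time algorithm decides satisfiability of $N$-variable De Morgan formulas with at most $N^c$ leaves.
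\end{assumption}

What we actually use for Theorem~\ref{thm:vc} is the following.

\begin{assumption}[Local-SETH$(a)$]\label{as:local}
For all $\delta,\eta\in(0,1)$, no $O(2^{(1-\delta)N})$-time algorithm decides satisfiability of systems of at most $N^{1+a}$ constraints on $N$ Boolean variables, where each constraint is a truth table on at most $N^\eta$ variables.
\end{assumption}

\begin{lemma}\label{lem:width}
CNF-SETH$(a)$ implies Local-SETH$(a)$.
\end{lemma}

This is Schuler's width reduction~\cite{Schu05}. Appendix~\ref{app:width} gives the proof.

\section{Reducing Sketched Families to VC/Littlestone's Dimension}\label{sec:red}

The usual way to obtain an exponent of $k$ from satisfiability is to cut an assignment into $k$ blocks and create a point for each value of each block. This gives no gap in the number of points, since a solution consists of just $k$ of them. We create a point for each value of each of the $D$ \emph{shares}. A solution now supplies $D$ points, while any $k$ points with distinct indices determine a candidate $Z$.

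A concept cannot store $Z$, as there would be too many concepts. It stores a seed $y$ and a short sketch $ZV_y$. Shares are formed by multiplying on the left and sketches by multiplying on the right, so each share can be checked against the sketch on its own.

The learner in the soundness proof predicts $0$ until it has collected $k$ positive examples. It then decodes $Z$ and learns $\C_Z$. This follows the two-stage learner for biclique-free classes in~\cite{Man23}. The new difficulty is that the adversary may show shares that contradict each other. A fingerprint inside the sketch ensures that a single such positive example nearly determines the seed.

\subsection{Some Helpful Lemmas}

The first lemma bounds the cost of contradictory shares. Suppose that a learner keeps a set $Y'\subseteq Y$, initially $Y$. To \emph{vote} on a function $g:Y\to\{0,1\}$ means to predict a most frequent value of $g$ on $Y'$, and then to delete from $Y'$ each $y$ for which $g(y)$ is not the revealed label.

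\begin{lemma}\label{lem:vote}
Let $y^*\in Y$. Suppose that in every vote $|g^{-1}(1)|<\ell$ and the revealed label is $g(y^*)$. Then at most $\log\ell+1$ votes are mistakes.
\end{lemma}

\begin{proof}
After a mistake, $Y'$ is replaced by a smaller of the two sets $Y'\cap g^{-1}(0)$ and $Y'\cap g^{-1}(1)$. Its size is then less than $\ell$, and at most half of what it was. The seed $y^*$ is never deleted. After $j\ge1$ mistakes we thus have $1\le|Y'|<\ell/2^{j-1}$.
\end{proof}

The next two lemmas are used when we apply the reduction. One supplies the sharing schemes, and the other fixes the parameters.

\begin{lemma}\label{lem:code}
Let $2\le k\le D$, $u=\lceil\log D\rceil$ and $m=ku$. In time $\mathrm{poly}(D)$ one can construct $G_1,\dots,G_D\in\{0,1\}^{u\times m}$ such that any $k$ of them stack to a matrix with odd determinant.
\end{lemma}

\begin{proof}
Identify $\F_{2^u}$ with $\F_2^u$, and choose distinct $\alpha_1,\dots,\alpha_D\in\F_{2^u}$. Let $G_i$ be the matrix of the $\F_2$-linear map that takes a polynomial of degree less than $k$ over $\F_{2^u}$ to its value at $\alpha_i$. Any $k$ values determine the polynomial, so the stacked matrix is invertible over $\F_2$.
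\end{proof}

\begin{lemma}\label{lem:param}
Let $\eps\in(0,1)$ and $\gamma\in(0,1/2]$, and let $d(\cdot)$ be smooth with $\log\log n\le d(n)\le(\log n)^\gamma$. Given $N$, let $n$ be the least power of two with $d(n)\log n\ge(1+\eps)N$. Put $d=d(n)$ and $k=\lceil(1-\eps/4)d\rceil$. For large $N$:
\begin{enumerate}
\item[(i)] $n=2^{o(N)}$ and $n^{(1-\eps)d}\le2^{(1-\eps^2+o(1))N}$;
\item[(ii)] $k\le d\le N^\gamma$ and $N^{1-\gamma}\le\log n\le N$, so that $\log N\le2\log\log n$;
\item[(iii)] $(1+\eps/2)N/k\le\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $n$ and $d$ tend to infinity with $N$. Smoothness and the minimality of $n$ give
\[
d\log n\le(d(n/2)+1)(\log(n/2)+1)\le(1+\eps+o(1))N .
\]
This proves (i), and also $\log n\le N$. Hence $d\le N^\gamma$ and $\log n\ge N/d\ge N^{1-\gamma}$, which proves (ii). Finally, $k\log n\ge(1-\eps/4)(1+\eps)N\ge(1+\eps/2)N$.
\end{proof}

\subsection{The Reduction}

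\begin{proof}[Proof of Theorem~\ref{thm:red}]
Choose distinct elements $\zeta_y\in\F$ for $y\in Y$. Each of the $Q$ coordinates of $\Lambda_y(Z)$ has the form $\sum_{j\in[m]}Z_jv_j$, where $Z_j$ is the $j$-th row of $Z$ and $v_j\in\F^\ell$ is a column vector. Let $V_y$ be the $\ell\times(mQ+1)$ matrix whose columns are these $mQ$ vectors, followed by $(1,\zeta_y,\dots,\zeta_y^{\ell-1})^{\top}$. It has two properties.
\begin{itemize}
\item[(P1)] $\Lambda_y(Z)=R(ZV_y)$ for a fixed map $R$, each of whose coordinates adds up $m$ entries.
\item[(P2)] For every nonzero $E\in\F^{u\times\ell}$, fewer than $\ell$ seeds $y$ satisfy $EV_y=0$. Indeed, a nonzero row of $E$ defines a nonzero polynomial of degree less than $\ell$, which must vanish at $\zeta_y$.
\end{itemize}
Let $X=U\times\Sigma^{u\times\ell}$. For each $y\in Y$ and $H\in\F^{m\times(mQ+1)}$, the class $\C$ contains the concept
\[
c_{y,H}(x,\Pi):=f_{y,R(H)}(x)\cdot\ind[\Pi V_y=G_iH],\qquad\text{where } x\in U_i .
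\]
There are at most $|\F|^{1+m(mQ+1)}\le|\F|^{3m^2Q}$ concepts, and the cost of an entry is as claimed.

\medskip\noindent\textbf{(Completeness)}
Suppose that all shares of $Z$ are legal. By (P1), the concepts $c_{y,ZV_y}$ form a copy of $\C_Z$ on the points $(x,G_iZ)$, where $i\in[D]$ and $x\in U_i$.

\medskip\noindent\textbf{(Soundness)}
Let $c_{y^*,H^*}$ be the target. The learner keeps one set $Y'$ for all of its votes. It also keeps a set $I\subseteq[D]$, initially empty, and for each $i\in I$ a positive example $(x_i,\Pi_i)$ with $x_i\in U_i$. Thus
\begin{equation}\label{eq:stored}
f_{y^*,R(H^*)}(x_i)=1\quad\text{and}\quad\Pi_iV_{y^*}=G_iH^*\qquad\text{for all } i\in I .
\end{equation}

The first stage lasts while $|I|<k$. On a point $(x,\Pi)$ with $x\in U_i$, the learner acts as follows.
\begin{enumerate}
\item If $i\notin I$, it predicts $0$. If this is a mistake, it stores the point and adds $i$ to $I$.
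\item If $i\in I$ and $x\ne x_i$, it predicts $0$. This is correct, since $f_{y^*,R(H^*)}$ equals $1$ on at most one point of $U_i$.
\item If $i\in I$ and $x=x_i$, then by~\eqref{eq:stored} the label is $g(y^*)$, where $g(y):=\ind[(\Pi-\Pi_i)V_y=0]$. The learner correctly predicts $1$ if $\Pi=\Pi_i$, and votes on $g$ otherwise.
\end{enumerate}
Apart from votes, this stage has at most $k$ mistakes.

The second stage starts when $|I|=k$. There is a unique $Z$ with $G_iZ=\Pi_i$ for all $i\in I$, and it has at least $k$ legal shares. By~\eqref{eq:stored}, $G_iZV_{y^*}=G_iH^*$ for all $i\in I$, and so $H^*=ZV_{y^*}$. The label of any point $(x,\Pi)$ with $x\in U_i$ is therefore $g(y^*)$, where
\[
g(y):=f_{y,\Lambda_y(Z)}(x)\cdot\ind[(\Pi-G_iZ)V_y=0].
\]
If $\Pi\ne G_iZ$, the learner votes on $g$. Otherwise it passes $x$ to an optimal learner for $\C_Z$. The points passed on are labeled by $f_{y^*,\Lambda_{y^*}(Z)}\in\C_Z$, so they cause at most $d_0$ mistakes.

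By (P2), all votes in both stages meet the conditions of Lemma~\ref{lem:vote}. The total number of mistakes is at most $k+d_0+\log\ell+1$.
\end{proof}

\section{Hardness from CNF-SETH}\label{sec:cnf}

We now build a family in which $\C_Z$ shatters $D$ points for a satisfying $Z$, and has very few concepts if the input is unsatisfiable. As in~\cite{MR17}, each labeling selects a test that a concept must pass in order to realize that labeling. Our tests come from the Merlin--Arthur protocol of Aaronson and Wigderson~\cite{AW09}, which was brought into hardness of approximation by~\cite{ARW17}. The verifier of this protocol needs only linear queries to its input (cf.~\cite{BBC19}).

The protocol checks sums of many constraints, so we must prevent violated constraints from cancelling. We do this by making legal shares consist of small integers. Any $k$ of them decode to a \emph{rational} matrix of bounded height, and over the rationals a sum of squares has no cancellation. Packing many bits into each entry keeps the shares close to $N/k$ bits long.

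\subsection{Arithmetization over the Integers}\label{sec:arith}

Let $\Phi$ be a system of constraints on $N$ Boolean variables, each with $w$ arguments. Let $A=2^\beta$ with $\beta\ge1$, write $[A]_0=\{0,\dots,A-1\}$, and take $G_1,\dots,G_D\in\{0,1\}^{u\times m}$ from Lemma~\ref{lem:code}. Put $\ell=\lceil N/(\beta m)\rceil$. We identify the variables with distinct bits of the entries of a matrix $Z\in[A]_0^{m\times\ell}$. Repeating constraints if necessary, index them by $(\tau,j)\in[T]\times[t]$, where $T,t\le N$.

Constraint $(\tau,j)$ is a predicate of $w$ entries of $Z$, not necessarily distinct. We denote these entries by $Z[\tau,j]=(Z[\tau,j,1],\dots,Z[\tau,j,w])$. Let $\mathrm{Bad}_{\tau,j}\subseteq[A]_0^w$ be the set of tuples that violate the predicate, and define
\[
\Psi_{\tau,j}(z):=\sum_{\nu\in[w]}\ \prod_{e\in[A]_0}(z_\nu-e)^2\ +\sum_{v\in\mathrm{Bad}_{\tau,j}}\ \prod_{\nu\in[w]}\ \prod_{e\in[A]_0\setminus\{v_\nu\}}(z_\nu-e)^2 .
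\]
For real $z$, the first sum vanishes exactly on $[A]_0^w$. On that set, the term indexed by $v$ is nonzero only at $z=v$. Thus $\Psi_{\tau,j}$ is nonnegative, and its real zeros are precisely the satisfying tuples in $[A]_0^w$. It is a sum of at most $2A^w$ terms, each a product of at most $\Delta:=2wA$ factors $z_\nu-e$.

Let $E:=2\cdot m!\cdot mA$, and choose a prime $p$ with
\[
2NA^wE^\Delta<p\le4NA^wE^\Delta .
\]
Let $\F=\F_{p^D}$ and $\Sigma=\{0,\dots,mA-1\}\subseteq\F_p$. A stack of $k$ of the $G_i$ has a nonzero integer determinant of absolute value at most $m!<p$. So $\Sigma$ and the $G_i$ form a sharing scheme over $\F$.

Let $L_1,\dots,L_t\in\F_p[\xi]$ be the Lagrange basis for the nodes $1,\dots,t$. For $Z\in\F^{m\times\ell}$, put
\[
P^Z_{\tau,\nu}(\xi):=\sum_{j\in[t]}L_j(\xi)\,Z[\tau,j,\nu],\qquad
S^Z(\xi):=\sum_{\tau\in[T]}\sum_{j\in[t]}L_j(\xi)\,\Psi_{\tau,j}\big(P^Z_{\tau,1}(\xi),\dots,P^Z_{\tau,w}(\xi)\big).
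\]
Then $\deg S^Z<(\Delta+1)t$, and $S^Z(j)=\sum_\tau\Psi_{\tau,j}(Z[\tau,j])$ for each $j\in[t]$.

\begin{lemma}\label{lem:arith}
With the notation above, the following hold.
\begin{itemize}
\item (Completeness) If $\Phi$ is satisfiable, there is $Z\in\F_p^{m\times\ell}$ with all shares legal such that $S^Z$ vanishes on $[t]$.
\item (Soundness) If $\Phi$ is unsatisfiable and $Z\in\F^{m\times\ell}$ has at least $k$ legal shares, then $S^Z(j)\ne0$ for some $j\in[t]$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{(Completeness)} Let $Z\in[A]_0^{m\times\ell}$ encode a satisfying assignment. Each $G_i$ has entries in $\{0,1\}$, so the entries of $G_iZ$ lie in $\Sigma$. Every $\Psi_{\tau,j}(Z[\tau,j])$ is zero.

\medskip\noindent\textbf{(Soundness)} Stack $k$ legal shares into a matrix $\Pi$, and the corresponding $G_i$ into a matrix $G$. Regard both as integer matrices. Let $\theta=\det G$ and $W=\mathrm{adj}(G)\,\Pi$. Then $0<|\theta|\le m!$, the entries of $W$ have absolute value at most $m!\cdot mA$, and $Z=\theta^{-1}W$ over $\F$.

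Consider the rational matrix $\tilde Z=W/\theta$. If all $\Psi_{\tau,j}(\tilde Z[\tau,j])$ were zero, then every entry read by a constraint would lie in $[A]_0$, and the bits of these entries would satisfy $\Phi$. Hence there is $j\in[t]$ with
\[
J:=\theta^\Delta\sum_{\tau\in[T]}\Psi_{\tau,j}(\tilde Z[\tau,j])>0,
\]
where we use that $\Delta$ is even. Now $J$ is a sum of at most $2TA^w$ products of $\Delta$ integers. Each of these integers is either $\theta$, or an entry of $W$ minus $\theta e$ with $e\in[A]_0$. Each therefore has absolute value at most $E$, and $0<J<p$. Since $J=\theta^\Delta S^Z(j)$ in $\F$, we conclude that $S^Z(j)\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Set $\eta=(1-a-b)/20$, $\gamma=\min\{\eps\eta/10,\ b/2\}$ and $K=20/\eps$. Suppose that an algorithm as in the theorem exists for some $d(\cdot)$. We use it to decide a system $\Phi$ of $M\le N^{1+a}$ constraints of arity $w=\lfloor N^\eta\rfloor$, for large $N$.

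Take $n,d,k$ from Lemma~\ref{lem:param}. Apply Section~\ref{sec:arith} with
\[
D=\lceil N^b\rceil,\quad u=\lceil\log D\rceil,\quad m=ku,\quad \beta=\lceil(4/\eps)\log m\rceil,\quad t=\lfloor N^{1-7\eta}\rfloor,\quad T=\lceil M/t\rceil .
\]
We have $m\le N^{\eps\eta/8}$, and hence $A\le2m^{4/\eps}\le N^\eta$. Moreover, $\log p=O(\Delta m\log N)$. It follows that
\begin{equation}\label{eq:sizes}
m,w\le N^\eta,\qquad\Delta+1\le3N^{2\eta},\qquad\log p\le N^{4\eta},\qquad T\le N^{a+8\eta}\le N .
\end{equation}

Call $\mu\in\F_p[\xi]$ a \emph{candidate} if it has degree less than $(\Delta+1)t$ and vanishes on $[t]$. By~\eqref{eq:sizes}, the candidates can be listed by going through $p^{(\Delta+1)t}\le2^{3N^{1-\eta}}$ polynomials.

For each candidate $\mu$ we define a sketched family. Its domain is $U=[D]$, with singleton parts. Its seeds are $Y=\{0,1\}^D$, and we fix distinct elements $\xi_y\in\F$ for $y\in Y$. There are $Q=Tw$ queries:
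\[
\Lambda_y(Z):=\big(P^Z_{\tau,\nu}(\xi_y)\big)_{\tau\in[T],\,\nu\in[w]} .
\]
The concepts are
\[
f_{y,v}(i):=y_i\cdot\ind\Big[\sum_{\tau,j}L_j(\xi_y)\,\Psi_{\tau,j}(v_{\tau,1},\dots,v_{\tau,w})=\mu(\xi_y)\Big].
\]
Thus $f_{y,\Lambda_y(Z)}$ is the labeling $y$ if $S^Z(\xi_y)=\mu(\xi_y)$, and is identically zero otherwise. Let $\C^\mu$ be the class given by Theorem~\ref{thm:red}.

\medskip\noindent\textbf{(Size)} Since $\log m\le\eps\beta/4$, parts (ii) and (iii) of Lemma~\ref{lem:param} give
\[
\log|X|=\log D+u\ell(\beta+\log m)\le(1+\eps/4)N/k+O(\log^2N)\le\log n .
\]
By~\eqref{eq:sizes}, the logarithm of the number of concepts is at most
\[
3m^2\cdot Tw\cdot D\log p\le6N^{a+b+15\eta}=6N^{1-5\eta}=o(\log n).
\]
So $\C^\mu$ can be padded to an $n\times n$ matrix. We find $p$ and $\F$ by exhaustive search in time $p^{O(D)}$, and evaluate each $\Psi_{\tau,j}$ in time $A^w\,\mathrm{poly}(N)$. The matrix is thus built in time $2^{o(N)}$.

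\medskip\noindent\textbf{(Completeness)} If $\Phi$ is satisfiable, take $Z$ from Lemma~\ref{lem:arith}. Then $\mu=S^Z$ is a candidate, and for this candidate $\C_Z=\{0,1\}^D$. Therefore $\VC(\C^\mu)\ge D\ge(\log n)^b$.

\medskip\noindent\textbf{(Soundness)} Suppose that $\Phi$ is unsatisfiable. Let $\mu$ be any candidate, and let $Z$ have at least $k$ legal shares. By Lemma~\ref{lem:arith}, $S^Z-\mu$ is a nonzero polynomial, and its degree is less than $(\Delta+1)t\le N$. So $\C_Z$ has fewer than $N$ nonzero concepts, and $\Ldim(\C_Z)\le\log N$. Theorem~\ref{thm:red} gives
\[
\Ldim(\C^\mu)\le k+2\log N+1\le d-\eps d/4+2\log N+2<d,
\]
because $\eps d/4\ge5\log\log n\ge2.5\log N$.

\medskip
Running the algorithm on every $\C^\mu$ decides $\Phi$. By Lemma~\ref{lem:param}(i), this takes time $2^{(1-\eps^2+o(1))N}$. That contradicts Local-SETH$(a)$, and hence CNF-SETH$(a)$ by Lemma~\ref{lem:width}.
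\end{proof}

\section{Hardness from Formula-SETH}\label{sec:formula}

The previous proof needs both the length of $\mu$ and the number of queries to be sublinear in $N$. Their product is at least the number of constraints, so the method stops at $N^2$ constraints. For Littlestone's Dimension we can go further. The adversary chooses points adaptively, so it can act as the prover in an interactive proof, with the labels serving as the verifier's challenges. Interactive proofs were used in fine-grained hardness of approximation by Chen et al.~\cite{CGL19}.

One run of a protocol gives only a small gap, because the adversary can give up the mistakes of one round and dictate that round's challenge. We will therefore generate many challenges, and run the protocol along \emph{every} subsequence of the appropriate length.

\subsection{A Constant-Round Protocol}

Constant-round protocols for formulas are known~\cite{RRR16,GR20}. We need one with a linear final test and with round-by-round soundness in the sense of~\cite{CCH19}. For completeness we give a proof, which combines the layer-by-layer approach of~\cite{GKR15} with Shen's degree reduction~\cite{She92}.

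A \emph{transcript} is a sequence $(\mu_1,r_1,\dots,\mu_i,r_i)$ with $i\ge0$. Each \emph{message} $\mu_j$ is a univariate polynomial of degree less than $\Delta:=\lfloor N^{0.1}\rfloor$ over a field $\F_0$, and each \emph{challenge} $r_j$ lies in $\F_0$.

\begin{lemma}\label{lem:ip}
For every $c$ there is an integer $\rho\ge1$ such that the following holds for large $N$. Let $\varphi$ be an $N$-variable formula with at most $N^c$ leaves, and let $\F_0$ be a finite field with at least $N$ elements. To each transcript $\sigma$ with $\rho$ rounds one can associate, using $\mathrm{poly}(N)$ field operations, an affine function $\mathrm{Test}_\sigma:\F_0^N\to\F_0$, such that for every $\omega\in\{0,1\}^N$:
\begin{itemize}
\item (Completeness) If $\varphi(\omega)=1$, there is a rule for choosing each message from the earlier challenges that always yields $\mathrm{Test}_\sigma(\omega)=0$.
\item (Soundness) If $\varphi(\omega)=0$, some transcripts can be declared \emph{doomed} so that the following hold. The empty transcript is doomed. Every doomed $\sigma$ with $\rho$ rounds has $\mathrm{Test}_\sigma(\omega)\ne0$. For every shorter doomed transcript and every next message, fewer than $\Delta$ challenges lead to a transcript that is not doomed.
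\end{itemize}
\end{lemma}

\begin{proof}
By Spira's theorem~\cite{Spi71}, a formula with $S$ leaves can be converted in polynomial time to an equivalent one of depth $O(\log S)$. Let $g=\lfloor(\log N)/20\rfloor$ and $h=2^g$, so that $h^2\le\Delta$. We may then write $\varphi$ as a complete binary tree of NAND gates of depth $\lambda g$, with literals or constants at the leaves, where $\lambda\ge1$ depends only on $c$.

Fix $\HH\subseteq\F_0$ of size $h$, with Lagrange basis $(L_e)_{e\in\HH}$. Index the nodes at depth $jg$ by $\HH^j$, so that the descendants of $z$ at depth $(j+1)g$ are the nodes $(z,e)$, in a fixed order of $e\in\HH$. Let $V_j(z_1,\dots,z_j)$ be the polynomial of individual degree less than $h$ that interpolates the values of these nodes on input $\omega$. Then $V_0=\varphi(\omega)$, and for each fixed $z$ the value $V_\lambda(z)$ is an explicit affine function of $\omega$.

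Let $\Gamma$ be the polynomial of degree $h$ obtained from the NAND tree of depth $g$ by writing each gate as $1-xx'$. For $0\le j<\lambda$ and $i\in[j]$, define
\begin{align*}
W_{j,0}(z_1,\dots,z_j)&:=\Gamma\big((V_{j+1}(z_1,\dots,z_j,e))_{e\in\HH}\big),\\
W_{j,i}(z_1,\dots,z_j)&:=\sum_{e\in\HH}L_e(z_i)\,W_{j,i-1}(z_1,\dots,z_{i-1},e,z_{i+1},\dots,z_j).
\end{align*}
These polynomials have individual degree less than $h^2$, and they agree with $V_j$ on $\HH^j$. Since $W_{j,j}$ has individual degree less than $h$, it equals $V_j$. Consider the list
\[
W_{0,0};\quad W_{1,1},W_{1,0};\quad W_{2,2},W_{2,1},W_{2,0};\quad\dots;\quad W_{\lambda-1,\lambda-1},\dots,W_{\lambda-1,0};\quad V_\lambda .
\]
Call its members $P_0,\dots,P_\rho$, where $\rho=\lambda(\lambda+1)/2$, and view them as polynomials on $\F_0^\lambda$. The displayed definitions compute $P_{i-1}(z)$ from the restriction of $P_i$ to an axis-parallel line through $z$. Neither the direction of the line nor the formula depends on $\omega$.

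After $i$ rounds the verifier holds a claim ``$P_i(z)=v$''. It starts with $z=0$ and $v=1$. In round $i$, it treats $\mu_i$ as the restriction of $P_i$ to the relevant line through $z$, and checks that the formula gives $v$. It then changes the corresponding coordinate of $z$ to $r_i$, and sets $v=\mu_i(r_i)$. We let $\mathrm{Test}_\sigma$ be the constant $1$ if some check fails, and $V_\lambda(z)-v$ for the final $z,v$ otherwise.

\medskip\noindent\textbf{(Completeness)} If the prover sends the true restrictions, then all checks pass and all claims are true.

\medskip\noindent\textbf{(Soundness)} Declare a transcript doomed if a check has failed or its current claim is false. The first two properties are immediate. For the third, if an earlier check or the next check fails, then every extension is doomed. Otherwise the claim is false and the next check passes, so the message differs from the true restriction. The two polynomials agree at fewer than $\Delta$ points.
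\end{proof}

\subsection{Running the Protocol on All Subsequences}\label{sec:subseq}

Let $\F_0=\F_{2^s}$, whose elements we also read as $s$-bit strings, and let $B\ge\max\{\rho,2\}$. A seed is a sequence
\[
y=(M_0,r_1,M_1,r_2,\dots,M_{B-1},r_B).
\]
Here each $r_t$ is a challenge. Each $M_t$ lists one message $\mu_S$ for every $S\subseteq[B]$ with $|S|<\rho$ and $\max S=t$, where $\max\emptyset=0$. A set $S=\{t_1<\dots<t_i\}\subseteq[B]$ with $i\le\rho$ selects the transcript
\[
\sigma_y(S):=(\mu_\emptyset,\ r_{t_1},\ \mu_{\{t_1\}},\ r_{t_2},\ \dots,\ \mu_{\{t_1,\dots,t_{i-1}\}},\ r_{t_i}).
\]
We say that $y$ is \emph{valid} for $\omega$ if $\mathrm{Test}_{\sigma_y(S)}(\omega)=0$ for every $S\subseteq[B]$ of size $\rho$. Write $\pi_t(y):=(M_0,r_1,\dots,M_{t-1})$ for the part of $y$ that precedes $r_t$.

The domain $U$ consists of the triples $(t,j,\pi)$, where $t\in[B]$, $j\in[s]$, and $\pi$ is a possible value of $\pi_t$. Define the concept
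\[
e_y(t,j,\pi):=\ind[\pi=\pi_t(y)]\cdot(\text{the $j$-th bit of }r_t).
\]
Let $\mathcal{E}_\omega$ be the class obtained by taking, for each seed $y$, the concept $e_y$ if $y$ is valid for $\omega$, and the zero concept otherwise.

\begin{lemma}\label{lem:game}
If $\varphi(\omega)=1$, then $\Ldim(\mathcal{E}_\omega)\ge Bs$. If $\varphi(\omega)=0$, then $\Ldim(\mathcal{E}_\omega)\le B(2+\log\Delta)+(\rho-1)s$.
\end{lemma}

\begin{proof}
\textbf{(Completeness)} For $t=1,\dots,B$, the adversary fills $M_{t-1}$ with the honest messages of Lemma~\ref{lem:ip}. These depend only on $r_1,\dots,r_{t-1}$, so $\pi_t$ is now determined. It presents the points $(t,j,\pi_t)$ for $j\in[s]$, contradicts every prediction, and lets $r_t$ be the resulting string of labels. The final seed is valid and realizes all the labels. The learner has made $Bs$ mistakes.

\medskip\noindent\textbf{(Soundness)} The learner below predicts $0$ until it sees a positive example, so it makes no mistake on the zero concept. Let the target be $e_y$ for a valid $y$.

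We define sets $S_t\subseteq[t]$ such that $|S_t|<\rho$ and $\sigma_y(S_t)$ is doomed, starting from $S_0=\emptyset$. Let $R_t$ be the set of challenges $r$ for which $(\sigma_y(S_{t-1}),\mu_{S_{t-1}},r)$ is not doomed. Then $|R_t|<\Delta$. Put $S_t=S_{t-1}$ if $r_t\in R_t$, and $S_t=S_{t-1}\cup\{t\}$ otherwise. In both cases $\sigma_y(S_t)$ is doomed, so the validity of $y$ forces $|S_t|<\rho$. It follows that $r_t\notin R_t$ for at most $\rho-1$ values of $t$. Note that $R_t$ is determined by $\omega$ and $\pi_t(y)$.

The learner treats each $t\in[B]$ separately. On points with first coordinate $t$, it predicts $0$ until its first mistake. That mistake reveals $\pi_t(y)$, and with it $R_t$. From then on, points with $\pi\ne\pi_t(y)$ are known to be negative, and it remains to predict the bits of $r_t$.

While some element of $R_t$ agrees with the bits seen so far, the learner follows the majority of these elements. Each mistake at least halves their number, so this costs at most $1+\log\Delta$ mistakes. If no such element remains, then $r_t\notin R_t$. In that case the learner memorizes the bits as they appear, at a cost of at most $s$ further mistakes. Summing over $t$ gives the bound.
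\end{proof}

\subsection{Proof of Theorem~\ref{thm:ldim}}

\begin{proof}[Proof of Theorem~\ref{thm:ldim}]
Let $c$ be given by Formula-SETH for $\delta=\eps^2/2$, and let $\rho$ be given by Lemma~\ref{lem:ip}. Set $\gamma=1/(10\rho)$ and $K=400\rho/\eps^2$. Suppose that an algorithm as in the theorem exists for some $d(\cdot)$. Let $\varphi$ have $N$ variables and at most $N^c$ leaves, with $N$ large. Take $n,d,k$ from Lemma~\ref{lem:param}, and put
\[
s=\Big\lfloor\frac{\eps d}{8\rho}\Big\rfloor,\qquad B=\Big\lfloor\frac{\eps d}{16\log N}\Big\rfloor,\qquad D=Bs .
\]
Since $d\ge(\log\log n)^2\ge(\log N)^2/4$, we have $2^s\ge N$, $B\ge\max\{\rho,2\}$, and
\[
D\ge\frac{\eps^2d^2}{200\rho\log N}\ge\frac{d^2}{K\log\log n}\ge k .
\]

We use the seeds and the domain of Section~\ref{sec:subseq}, with one part of $U$ for each pair $(t,j)$. A seed consists of at most $2B^\rho\Delta$ elements of $\F_0$. Let $\F$ be the extension of $\F_0$ of degree $2B^\rho\Delta$, so that $|Y|\le|\F|$ and $|U|\le D|\F|$. Since $\F$ has characteristic two, the matrices of Lemma~\ref{lem:code} form a sharing scheme with $\Sigma=\{0,1\}$. Every $Z$ with entries in $\{0,1\}$ has all its shares legal. Conversely, if $Z$ has $k$ legal shares then its entries lie in $\{0,1\}$, because the stacked matrix is invertible over $\F_2$.

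Put $\ell=\lceil N/m\rceil$, and let $\omega(Z)$ denote the first $N$ entries of $Z\in\F^{m\times\ell}$. The map $\Lambda_y$ has $Q=\binom{B}{\rho}$ coordinates, one for each $S\subseteq[B]$ of size $\rho$. This coordinate is the linear part of $\mathrm{Test}_{\sigma_y(S)}$, applied to $\omega(Z)$. Let $f_{y,v}=e_y$ if $v_S+\mathrm{Test}_{\sigma_y(S)}(0)=0$ for all such $S$, and let $f_{y,v}=0$ otherwise. Each $e_y$ equals $1$ on at most one point of each part, so this is a sketched family. For $Z$ with entries in $\{0,1\}$, we have $\C_Z=\mathcal{E}_{\omega(Z)}$. Let $\C$ be the class given by Theorem~\ref{thm:red}.

\medskip\noindent\textbf{(Size)} As $d\le N^\gamma$, each of $B^\rho,Q,\Delta,s,k$ is at most $N^{0.1}$. Thus $\log|\F|\le2N^{0.3}$ and $m=O(N^{0.1}\log N)$, whereas $\log n$ and $N/k$ are at least $N^{0.9}$. Consequently,
\[
\log|X|\le N/k+O(N^{0.3})\le\log n,\qquad 3m^2Q\log|\F|=O(N^{0.6}\log^2N)=o(\log n).
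\]
So $\C$ can be padded to an $n\times n$ matrix, which is built in time $2^{o(N)}$.

\medskip\noindent\textbf{(Completeness)} If $\varphi$ is satisfiable, then Lemma~\ref{lem:game} and Theorem~\ref{thm:red} give $\Ldim(\C)\ge D\ge d^2/(K\log\log n)$.

\medskip\noindent\textbf{(Soundness)} If $\varphi$ is unsatisfiable, then by Lemma~\ref{lem:game} every $Z$ with at least $k$ legal shares satisfies $\Ldim(\C_Z)\le B\log N+\rho s\le3\eps d/16$. Theorem~\ref{thm:red} gives
\[
\Ldim(\C)\le k+3\eps d/16+\log N+1\le d-\eps d/16+\log N+2<d .
\]

One call to the algorithm thus decides $\varphi$ in time $2^{(1-\eps^2+o(1))N}$, contradicting the choice of $c$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

Under our hypotheses and in our range of thresholds, the exponent of exhaustive search is optimal up to a factor $1-\eps$, even for very coarse approximation. Some hypothesis about exhaustive search for satisfiability is necessary for this. Indeed, for $d\le\log n$, the statement $\VC(\C)\ge d$ is the satisfiability of a formula with $d\lceil\log n\rceil$ variables and size $\mathrm{poly}(n)$. The conclusion of Theorem~\ref{thm:vc} therefore rules out algorithms that decide formulas of size $S$ in time $2^{(1-\delta)N}\mathrm{poly}(S)$.

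Three questions remain. First, our results do not cover constant $d$, nor $d$ close to $\log n$, which is the regime of the planted clique bounds in~\cite{Man23}. What is the right exponent there? Second, we do not know whether Formula-SETH suffices for VC Dimension, since the proof of Theorem~\ref{thm:ldim} relies on an adaptive adversary. Third, our NO instances are not guaranteed to be biclique-free: many concepts with the same seed can accept many shares with the same index. So we obtain no bound for the Gap Exponential Biclique problem of~\cite{Man23}, and we do not know whether exhaustive search is optimal for it as well.

\appendix

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}

Suppose that Local-SETH$(a)$ fails for some $\delta$ and $\eta$. Let $w=\lfloor N^\eta\rfloor$, and consider a CNF with $M\le N^{1+a}$ clauses, none of which mentions a variable twice. As long as some clause has more than $w$ literals, branch into two cases. In the first, keep only the first $w$ literals of that clause. In the second, set these $w$ literals to false and simplify. The formula is satisfiable if and only if one of the two resulting formulas is.

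The first case reduces the number of clauses with more than $w$ literals, and the second does not increase it. The second case eliminates $w$ variables. Along any path, the first case therefore occurs at most $M$ times, and the second at most $N/w$ times. A path is determined by the steps at which the second case occurs, so there are at most $(M+N+1)^{N/w}=2^{o(N)}$ leaves. Each leaf is a system of at most $M$ constraints of arity at most $w$, which we regard as having $N$ variables. Solving all of them takes time $2^{(1-\delta+o(1))N}$, so CNF-SETH$(a)$ fails. \qed

\end{document}
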